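\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof That Online Stochastic Gradient Descent\\ Identifies a Linear Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Reyhanian and Haupt says that online stochastic gradient descent (SGD), run on one noisy trajectory of a stable linear system in Brunovsky form, converges linearly in expectation to an arbitrarily small neighborhood of the true weights. We give a short, self-contained proof. The key observation is that an iterate is a low-degree polynomial in the inputs that it shares with the next regressor. The inequality as originally printed is false: we show by counterexamples that its exponent, its step-size constant and its treatment of a random singular value must be corrected. We prove the corrected theorem for the same algorithm and model, with step sizes of the same order, and with an exponent that is optimal up to an absolute constant.
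\end{abstract}

\section{Introduction}
We study a system with hidden state $h_t$, input $u_t$, output $y_t$ and measurement noise $\zeta_t$:
\begin{equation}\label{eq:sys}
h_{t+1}=Ah_t+Bu_t,\qquad y_t=Ch_t+Du_t+\zeta_t .
\end{equation}
Reyhanian and Haupt \cite{RH} proposed a streaming method for learning its weight matrices. On the arrival of $y_t$, the method takes one SGD step in the regression of $y_t$ on the last $T$ inputs. It then converts the regression coefficients into weight matrices by solving linear equations. Their Theorem~3 concerns the regression coefficients, and their main result, Theorem~4, concerns the weights.

The difficulty is that consecutive regressors share $T-1$ inputs. The iterate therefore depends on the regressor used to update it. Moreover, Gaussian regressors are unbounded, so no step size makes every update nonexpansive. One elementary inequality for Gaussian polynomials deals with both problems.

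\subsection{Relevant Work}
The earlier work falls into two groups.

\paragraph{Linear Dynamical Systems.}
Hardt, Ma and Recht \cite{HMR} analyze projected gradient descent in the Brunovsky parametrization. Oymak and Ozay \cite{OO} combine batch least squares with the Ho--Kalman algorithm. For observed states, Jain et al.\ \cite{JKNN} handle dependence by replaying samples in reverse order. The argument of \cite{RH} bounds the least-squares estimator, compares offline SGD with it, and transfers the result to online SGD. It treats the iterate as independent of the regressor, and it overstates the strong convexity constant by a factor equal to the dimension of the regressor. We use none of its lemmas.

\paragraph{Adaptive Filters.}
The SGD step is the least-mean-squares (LMS) filter on a tapped delay line. The case of independent Gaussian regressors is classical \cite{FW}. For a delay line there are exact moment recursions \cite{FF,DP,NS}, whose size grows exponentially with the filter length, and an approximate theory for long filters \cite{But}. The closest rigorous results are stability theorems for dependent data and sufficiently small steps \cite{ME,GLW}. General Markov-chain arguments expand products of random matrices over blocks. The one in \cite{DMNSW} uses Rosenthal inequalities and exponential supermartingales, under a growth condition that excludes squared Gaussians. The one in \cite{DMNS} treats bounded matrices, and its step size carries the reciprocal of the mixing time.

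Several of our tools are borrowed. The energy and passivity identities are standard in adaptive filtering \cite{SR}. The triangular system for the residuals is the Gauss--Seidel form of Kaczmarz's method \cite{BE,YD}. Lemma~\ref{le:poly} is the usual bound for creation and annihilation operators, and Lemma~\ref{le:cubic} is a Wick expansion; see \cite{Jan}. Subtracting an auxiliary linear filter from the error is a device from \cite{AMP}. What we add is the degree count for the iterates and a comparison with a run whose inputs are switched off. We are not aware of an earlier use of these for this problem.

\subsection{Summary of Contributions}
Theorems~\ref{th:sgd} and~\ref{th:main} are the corrected forms of Theorems~3 and~4 of \cite{RH}. Their proofs use only orthogonality of Hermite polynomials and linear algebra. They need no least-squares estimator, concentration inequality or mixing theory, and $A$ need not be diagonalizable.

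We do not prove the printed inequalities, because they are false. Table~\ref{tab} lists the changes, in the notation introduced below, and Section~\ref{sec:ex} shows that each is needed, apart from the values of the absolute constants. Our error floor has a different explicit form from that in \cite{RH}, but it has the property asserted there: it becomes arbitrarily small on increasing $T$ and then decreasing the step size.

\begin{table}[h]
\centering
\caption{\textsc{The printed statement and the corrected statement}}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & Printed in \cite{RH} & This paper & Reason\\
\midrule
Decay per step & $1-2\eta mT\mu(1-\eta mT\lambda)$ & $e^{-\eta\mu/6}$ & Proposition~\ref{pr:ex}(i)\\
Largest step & $1/(mT\lambda)$ & $1/(100mT\lambda)$ & Proposition~\ref{pr:ex}(ii)\\
Random factor $\gamma_t$ & outside the expectation & inside it & Proposition~\ref{pr:ex}(iii)\\
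\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
\paragraph{Notation.}
A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. For a random scalar, vector or matrix $X$ we write $\|X\|=(\E|X|^2)^{1/2}$. Orthogonality of random objects refers to this norm. Degree means total degree in the indicated variables, with all other variables held fixed.

\paragraph{Setup.}
The spectral radius of $A$ is less than one. The inputs $u_1,u_2,\ldots\in\mathbb R^m$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma$ is diagonal, with smallest diagonal entry $\mu>0$ and largest $\lambda$. The noises $\zeta_t\in\mathbb R^p$ are i.i.d.\ centered Gaussian vectors, independent of the inputs, and $\nu=\|\zeta_t\|$. The state $h_1$ is an arbitrary fixed vector. An independent random $h_1$ is covered by conditioning on it.

Fix $T\ge1$ and put
\[
x_t=[u_t'\ \ u_{t-1}'\ \cdots\ u_{t-T+1}']',\qquad
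\Theta=[D\ \ CB\ \ CAB\ \cdots\ CA^{T-2}B],
\]
with zeros in place of $u_j$ for $j\le0$. Iterating \eqref{eq:sys} gives
\begin{equation}\label{eq:reg}
y_t=\Theta x_t+w_t+\zeta_t,\qquad
w_t=\begin{cases}CA^{t-1}h_1,&t<T,\\ CA^{T-1}h_{t-T+1},&t\ge T.\end{cases}
\end{equation}
Note that $w_t$ is an affine function of $u_1,\dots,u_{t-T}$. We use the constants
\[
L=11mT\lambda,\qquad \kappa=\frac{mT\lambda}{\mu},\qquad
\tau=\sup_{t\ge T}\|w_t\|,\qquad \delta=\sum_{j\ge T}|CA^{j-1}B| .
\]
The powers of $A$ decay geometrically. Hence $\sup_t\|h_t\|<\infty$, and $\tau$ and $\delta$ decay geometrically in $T$.

\section{Online Regression and Convergence Analysis}
Starting from a fixed $\hat\Theta_0$, online SGD with step size $\eta$ is the recursion
\begin{equation}\label{eq:sgd}
\hat\Theta_t=\hat\Theta_{t-1}-\eta(\hat\Theta_{t-1}x_t-y_t)x_t' .
\end{equation}
Let $\phi_t=\hat\Theta_t-\Theta$. All omitted proofs are in the appendices.

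\subsection{Noise-Free SGD}
The following lemma takes the place of an independence assumption.

\begin{lemma}\label{le:poly}
If $f$ is a polynomial in the inputs of degree at most $2T$ in the entries of $x_t$, then $\|fx_t\|^2\le L\|f\|^2$.
\end{lemma}

Call a random vector or matrix \emph{admissible at time $t$} if its entries are polynomials in $u_1,\dots,u_t$ that, for every $k\ge1$, have degree at most $2k$ in the last $k$ of these inputs. If $e$ is admissible at time $t-1$, then $(I-\eta x_tx_t')e$ is admissible at time $t$, and $x_t'e$ has degree at most $2T-1$ in $x_t$. Expanding the square and applying Lemma~\ref{le:poly} to $f=x_t'e$ gives, for every $\eta>0$,
\begin{equation}\label{eq:energy}
\|(I-\eta x_tx_t')e\|^2\le\|e\|^2-\eta(2-\eta L)\|x_t'e\|^2 .
\end{equation}
This is the familiar descent inequality, here valid for dependent data. A lower bound on the residuals $x_t'e$ over a window of $5T$ steps turns it into geometric decay. Write
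\[
\Phi_{s,t}=(I-\eta x_{s+1}x_{s+1}')\cdots(I-\eta x_tx_t'),\qquad \Phi_{t,t}=I .
\]

\begin{proposition}\label{pr:stab}
Let $0<\eta\le1/(100mT\lambda)$. If a matrix $X$ with $mT$ columns is admissible at time $s\ge0$, then for all $t\ge s$,
\[
\|X\Phi_{s,t}\|\le1.01\,e^{-\eta\mu(t-s)/12}\,\|X\| .
\]
\end{proposition}

\subsection{SGD with Noise and Truncation}
Since \eqref{eq:sgd} is linear, the general case follows by superposition. The initial conditions enter through
\[
\omega=|\phi_0|+\eta\sqrt{mT\lambda}\,\sum_{s=1}^{T-1}|CA^{s-1}h_1| ,
\]
which equals $|\phi_0|$ for a system started at rest.

\begin{theorem}\label{th:sgd}
If $0<\eta\le1/(100mT\lambda)$, then for all $t\ge T$,
\[
\E|\hat\Theta_t-\Theta|^2\le3\omega^2e^{-\eta\mu t/6}+\Delta,\qquad
\Delta=\eta\,(7\kappa\nu^2+4000\kappa^2\tau^2).
\]
\end{theorem}

In particular, the first block of $\hat\Theta_t$ estimates $D$ with this accuracy.

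\section{Recovery of the Weight Matrices from the Transfer Function}
Now let the system be in Brunovsky form with $q(z)=z^n+a_1z^{n-1}+\dots+a_n$. That is, $A\in\mathbb R^{nm\times nm}$ has blocks $I_m$ on its block superdiagonal, last block row $[-a_nI_m\ \cdots\ -a_1I_m]$ and zeros elsewhere, and $B=[0\ \cdots\ 0\ \ I_m]'$. The unknown vector $\varrho=(a_1,\dots,a_n,C)$ has $K=n+pnm$ entries.

For $W(z)=[I_m\ \ zI_m\ \cdots\ z^{n-1}I_m]'$, direct multiplication gives $(zI-A)W(z)=q(z)B$. Hence, for $|z|=1$,
\begin{equation}\label{eq:G}
G(z):=\sum_{j\ge1}CA^{j-1}Bz^{-j}=\frac{CW(z)}{q(z)} .
\end{equation}
Split $\hat\Theta_t$ into $p\times m$ blocks $\hat\Theta_t^{(0)},\dots,\hat\Theta_t^{(T-1)}$ and set $\hat G_t(z)=\sum_{j=1}^{T-1}\hat\Theta_t^{(j)}z^{-j}$. Fix distinct points $z_1,\dots,z_K$ on the unit circle. Algorithm~3 of \cite{RH} clears the denominator in \eqref{eq:G}, as in Levy's method \cite{Levy}, to obtain linear equations for $(\hat a,\hat C)\in\mathbb C^K$:
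\begin{equation}\label{eq:lin}
\hat CW(z_k)-\sum_{i=1}^n\hat a_iz_k^{n-i}\,\hat G_t(z_k)=z_k^n\hat G_t(z_k),\qquad k=1,\dots,K .
\end{equation}
Let $\Gamma_t$ be their coefficient matrix and $v_t$ their right-hand side. The estimate is $\hat\varrho_t=\Gamma_t^\dagger v_t$, where $\dagger$ denotes the pseudo-inverse. Put $\gamma_t=\min_{|v|=1}|\Gamma_tv|$. Define the deterministic $\Gamma$ and $\gamma$ in the same way, with $G$ in place of $\hat G_t$.

\begin{theorem}\label{th:main}
Let $0<\eta\le1/(100mT\lambda)$ and $t\ge T$, and put
\[
\mathcal E_t=6KT\omega^2e^{-\eta\mu t/6}+\Upsilon,\qquad \Upsilon=2K(T\Delta+\delta^2).
\]
Then
\begin{equation}\label{eq:main}
\E\big[\gamma_t^2\,|\hat\varrho_t-\varrho|^2\big]\le(1+\sqrt n\,|\varrho|)^2\,\mathcal E_t .
\end{equation}
If, in addition, $CW(z)\ne0$ at every root of $q$, then $\gamma>0$, and for every $R>0$,
\begin{equation}\label{eq:clip}
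\E\big[\min\{|\hat\varrho_t-\varrho|,R\}^2\big]\le\gamma^{-2}\big(1+\sqrt n\,(|\varrho|+R)\big)^2\,\mathcal E_t .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the counterpart of Theorem~4 of \cite{RH}. Inequality \eqref{eq:clip} is a supplement with no random factor, and its hypothesis says that the fraction \eqref{eq:G} is in lowest terms. Some such hypothesis is needed, since for $C=0$ the data do not depend on $A$. If $|\varrho|\le R/2$, then \eqref{eq:clip} also bounds the ordinary mean-square error of the projection of $\hat\varrho_t$ onto the ball $\{|v|\le R/2\}$.

The floor $\Upsilon$ becomes arbitrarily small on taking $T$ large and then $\eta$ small. If $\Upsilon\le\epsilon/2$, then $\mathcal E_t\le\epsilon$ as soon as $t\ge\frac{6}{\eta\mu}\log(12KT\omega^2/\epsilon)$. As in \cite{RH}, regard the initial error, the size of the parameters and the conditioning as constants. The number of iterations needed for accuracy $\epsilon$ is then
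\[
\mathcal O\Big(\frac1{\eta\mu}\log\frac{n^2mpT}{\epsilon}\Big).
\]

\section{Counterexamples to the Printed Bounds}\label{sec:ex}
Let $\beta=1-2\eta mT\mu(1-\eta mT\lambda)$. Theorem~3 of \cite{RH} is stated for all $\eta\le1/(mT\lambda)$. In the noise-free examples below it reads
\begin{equation}\label{eq:printed}
\E|\phi_t|^2<\Big(\beta^t+\frac{\eta mT\lambda+(\eta mT\lambda)^2}{\beta}\Big)|\phi_0|^2 ,
\end{equation}
and Theorem~4 there bounds $\E|\hat\varrho_t-\varrho|^2$ by the same expression times a constant multiple of $\gamma_t^{-2}$. With noise, its right-hand side is still almost surely finite.

\begin{proposition}\label{pr:ex}
Take $n=p=1$, $A=0$, $h_1=0$ and $\Sigma=I$.
\begin{enumerate}
\item[(i)] Let $T\ge2$, $\nu=0$, $c>0$ and $t=\lceil c/\eta\rceil$. Then $\|\phi_t-e^{-c}\phi_0\|\to0$ as $\eta\to0$. If $m=1$ and $T=2$, then $|\hat\varrho_t-\varrho|$ is the absolute value of the second entry of $\phi_t$.
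\item[(ii)] Let $m=T=1$, $C=0$, $\nu=0$ and $\eta=1$. Then $\E|\phi_t|^2=2^t|\phi_0|^2$.
\item[(iii)] Let $m=1$, $T=4$, $\nu>0$ and $(z_1,z_2)=(1,\mathrm i)$, the frequencies suggested in \cite{RH}. Then $\E|\hat\varrho_t-\varrho|^2=\infty$ for every $C$, every $\eta>0$ and every $t\ge4$.
\end{enumerate}
\end{proposition}

In (i), the left side of \eqref{eq:printed} tends to $e^{-2c}|\phi_0|^2$, while the right side tends to the smaller number $e^{-2mTc}|\phi_0|^2$. The weights converge no faster: for $m=1$, $T=2$, $C=1$ and $\phi_0=(0,1)$, the error $|\hat\varrho_t-\varrho|$ tends to $e^{-c}$ in probability, and $\gamma_t$ tends to a limit bounded below uniformly in $c$. Thus the exponent $\eta\mu/6$ in our theorems cannot be improved by more than a factor of $12$. Part (ii) shows that the step-size constant must be reduced. Part (iii) shows that the unweighted, unclipped error of $\hat\varrho_t$ admits no finite mean-square bound.

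\begin{remark}
The offline analogue, Theorem~2 of \cite{RH}, fails for every step size. In example (ii), sample uniformly from a fixed batch of size $N$, with any $\eta>0$. Given the batch, the mean error after $j$ steps is $(1-\eta H)^j\phi_0$, where $H=N^{-1}\sum_{t\le N}u_t^2$. Since $H>3/\eta$ with positive probability, the mean-square error diverges whenever $\phi_0\ne0$.
\end{remark}

\section{Concluding Remarks and Open Questions}
Each input stays in the regressor for only $T$ steps. This bounds the degree of the iterate in the current regressor, and restores the descent inequality of independent sampling. We have not optimized the constants $1/100$ and $1/6$. The proof uses white Gaussian inputs in an essential way, and it would be useful to have an equally short argument for colored or non-Gaussian inputs.

\appendix
\section{Bounds for Gaussian Polynomials}
\subsection{Proof of Lemma \ref{le:poly}}
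Condition on the inputs that do not occur in $x_t$. The random entries of $x_t$ are $\sigma_ig_i$ for $i\le d\le mT$, where $\sigma_i^2\le\lambda$ and the $g_i$ are independent standard Gaussians. Expand $f=\sum_\alpha c_\alpha\prod_iH_{\alpha_i}(g_i)$ in orthonormal Hermite polynomials. Only indices with $\sum_i\alpha_i\le2T$ occur. The recurrence $gH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}$ writes $g_if$ as the sum of two orthogonal expansions, so
\[
\|g_if\|^2\le2\sum_\alpha(\alpha_i+1)c_\alpha^2+2\sum_\alpha\alpha_ic_\alpha^2 .
\]
Summing over $i$ gives $\|fx_t\|^2\le\lambda(8T+2mT)\|f\|^2\le L\|f\|^2$. Now average over the conditioning.\qed

\subsection{Inner Products of Regressors}
\begin{lemma}\label{le:cubic}
If $f_1,\dots,f_{t-1}$ are affine functions of the inputs, then
\[
\Big\|\sum_{s=1}^{t-1}(x_s'x_t)f_s\Big\|^2\le(3mT+4t)\lambda^2\sum_{s=1}^{t-1}\|f_s\|^2 .
\]
\end{lemma}
\begin{proof}
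List the standardized entries of $u_1,u_2,\dots$ in order as $g_1,g_2,\dots$, put $g_0=1$, and write $f_s=\sum_{k\ge0}b_{sk}g_k$. The product $x_s'x_t$ is a combination of at most $mT$ distinct monomials $g_ig_j$ with $j-i=m(t-s)$, with coefficients in $[0,\lambda]$. In particular, $(i,j)$ determines $s$. Decompose
\[
g_ig_jg_k=P_{ijk}+\mathbf 1_{k=i}\,g_j+\mathbf 1_{k=j}\,g_i .
\]
Each $P_{ijk}$ is a product of Hermite polynomials, of total degree two or three. Those with different multisets $\{i,j,k\}$ are orthogonal. A multiset with distinct elements has $\|P_{ijk}\|^2=1$ and arises from at most three tuples $(s,i,j,k)$. A multiset with a repeated element has $\|P_{ijk}\|^2=2$ and arises from at most one. By Cauchy--Schwarz, the $P$-terms together have squared norm at most $3mT\lambda^2\sum_s\|f_s\|^2$.

The remaining terms are linear, hence orthogonal to the $P$-terms. For fixed $s$, each of $i,j$ determines the other, so these terms have norm at most $2\lambda\|f_s\|$. Their sum over $s$ has squared norm at most $4t\lambda^2\sum_s\|f_s\|^2$.
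\end{proof}

\section{Convergence Analysis}
\subsection{Proof of Proposition \ref{pr:stab}}
Work with one row of $X$, call its transpose $e_0$, and relabel the starting time as $0$. For $1\le t\le5T$ put
\[
r_t=x_t'e_{t-1},\qquad e_t=e_{t-1}-\eta r_tx_t .
\]
We regard $r=(r_t)$ and similar sequences as random vectors in $\mathbb R^{5T}$. It suffices to prove
\begin{equation}\label{eq:goal}
\|r\|^2\ge\tfrac49\,\mu T\,\|e_0\|^2 .
\end{equation}
Indeed, $\eta L\le0.11$, so summing \eqref{eq:energy} then gives
\[
\|e_{5T}\|^2\le(1-0.84\,\eta\mu T)\|e_0\|^2\le e^{-5T\eta\mu/6}\|e_0\|^2 .
\]
The vector $e_{5T}$ is again admissible, so this can be iterated. By \eqref{eq:energy}, an incomplete last window does not increase the norm. It costs at most the factor $e^{5T\eta\mu/12}<1.01$ in the stated bound.

\paragraph{The residuals solve a stable triangular system.}
For a sequence $d$ define $(Md)_t=d_t+\eta\sum_{1\le s<t}(x_s'x_t)d_s$. Since $e_{t-1}=e_0-\eta\sum_{s<t}r_sx_s$, we have $(Mr)_t=x_t'e_0$. Also,
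\[
d'Md=|d|^2+\frac\eta2\Big|\sum_td_tx_t\Big|^2-\frac\eta2\sum_t|d_tx_t|^2 .
\]
Suppose that each $d_t$ is a polynomial in the inputs of degree at most $2T$ in $x_t$. Taking expectations and using Lemma~\ref{le:poly} and Cauchy--Schwarz gives
\begin{equation}\label{eq:M}
\|Md\|\ge(1-\eta L/2)\,\|d\| .
\end{equation}
We can therefore estimate $r$ by exhibiting an approximate solution of the same system.

\paragraph{An approximate solution.}
Write $x_t=\bar x_t+\tilde x_t$, where $\bar x_t$ keeps the inputs up to time $0$ and $\tilde x_t$ keeps the later ones. The vector $\tilde x_t$ is supported on the first $t$ blocks, and $\bar x_t$ on the others. Hence
\begin{equation}\label{eq:supp}
\tilde x_s'\bar x_t=0\quad(s\le t),\qquad \bar x_t=0\quad(t\ge T).
\end{equation}
Run the recursion with the later inputs switched off: $\bar e_0=e_0$ and $\bar e_t=(I-\eta\bar x_t\bar x_t')\bar e_{t-1}$. Each $\bar e_t$ is admissible at time $t$. The sequence stops at $\bar e:=\bar e_T$, which is independent of the later inputs. Define
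\[
f_t=\bar x_t'\bar e_{t-1}\quad(t\le T),\qquad f_t=x_t'\bar e\quad(T<t\le5T).
\]
Like $r_t$, the polynomial $f_t$ has degree at most $2T-1$ in $x_t$.

Let $V=\E[\bar e'(I_T\otimes\Sigma)\bar e]$, so that $V\ge\mu\|\bar e\|^2$. Since $|\bar e_t|^2\ge|\bar e_{t-1}|^2-2\eta f_t^2$ for $t\le T$, and $8\eta\mu T\le1$,
\begin{equation}\label{eq:f}
\|f\|^2=4TV+\sum_{t\le T}\|f_t\|^2\ge4\mu T\Big(\|\bar e\|^2+2\eta\sum_{t\le T}\|f_t\|^2\Big)\ge4\mu T\|e_0\|^2 .
\end{equation}

\paragraph{The defect is small.}
By construction, $\eta\sum_{s<t}f_s\bar x_s=e_0-\bar e_{t-1}$. Therefore
\[
\big(M(f-r)\big)_t=f_t-x_t'\bar e_{t-1}+\eta\sum_{s<t}(\tilde x_s'x_t)f_s
=-\mathbf 1_{t\le T}\,\tilde x_t'\bar e+\eta\sum_{s<t}(\tilde x_s'\tilde x_t)f_s .
\]
The second equality uses \eqref{eq:supp}, together with the fact that $\bar e-\bar e_{t-1}$ is a combination of the $\bar x_j$ with $j\ge t$.

The first sequence on the right has squared norm at most $TV\le\|f\|^2/4$. For the second, condition on the inputs up to time $0$. The $\tilde x_t$ are the zero-padded regressors of the later inputs, and each $f_s$ is affine in those inputs. Apply Lemma~\ref{le:cubic}, average, and sum over $t\le5T$. This bounds the squared norm of the second sequence by
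\[
\eta^2\cdot5T\,(3mT+20T)\lambda^2\|f\|^2\le\eta^2L^2\|f\|^2 .
\]
Now \eqref{eq:M} yields
\[
\|f-r\|\le\frac{1/2+\eta L}{1-\eta L/2}\,\|f\|\le\frac23\|f\| .
\]
Thus $\|r\|\ge\|f\|/3$, and \eqref{eq:f} gives \eqref{eq:goal}.\qed

\begin{remark}
The approximate solution and Lemma~\ref{le:cubic} serve only to obtain an exponent of optimal order. On a window of $2T$ steps, two applications of Lemma~\ref{le:poly} give $\|(x_s'x_t)r_s\|\le L\|r_s\|$ for $s<t$. Hence $\sqrt{\mu T}\,\|e_0\|\le\|Mr\|\le(1+2\eta LT)\|r\|$. With \eqref{eq:energy}, this already proves geometric decay for every $\eta\le1/L$.
\end{remark}

\subsection{Proof of Theorem \ref{th:sgd}}
By \eqref{eq:reg} and \eqref{eq:sgd}, $\phi_t=\phi_{t-1}(I-\eta x_tx_t')+\eta(w_t+\zeta_t)x_t'$. Thus $\phi_t=J_t+Y_t+Z_t$, where
\[
J_t=\phi_0\Phi_{0,t}+\eta\sum_{s=1}^{T-1}w_sx_s'\Phi_{s,t},\qquad
Y_t=\eta\sum_{s=T}^tw_sx_s'\Phi_{s,t},\qquad
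Z_t=\eta\sum_{s=1}^t\zeta_sx_s'\Phi_{s,t}.
\]
Both $x_s'$ and $w_sx_s'$ have degree at most two, so they are admissible at time $s$. Let $\theta_k=1.01e^{-\eta\mu k/12}$ be the factor in Proposition~\ref{pr:stab}. Since $\eta\mu T\le1/100$, we have $\sum_{k\ge0}\theta_k\le13/(\eta\mu)$ and $\sum_{k\ge0}\theta_k^2\le7/(\eta\mu)$.

\paragraph{Initial conditions.}
The triangle inequality gives $\|J_t\|\le\theta_{t-T}\,\omega\le1.02\,\omega e^{-\eta\mu t/12}$.

\paragraph{Measurement noise.}
The terms of $Z_t$ are orthogonal to each other and to $J_t+Y_t$. Hence
\[
\|Z_t\|^2=\eta^2\nu^2\sum_s\|x_s'\Phi_{s,t}\|^2\le\eta^2\nu^2mT\lambda\sum_k\theta_k^2\le7\eta\kappa\nu^2 .
\]

\paragraph{Truncation.}
The matrices $w_sx_s'$ with $s\ge T$ have squared norm at most $mT\lambda\tau^2$, because $w_s$ and $x_s$ are independent. They are also mutually orthogonal. Indeed, for $s<t$ their inner product is $\sum_{i=0}^{T-1}\E[(w_s'w_t)\,u_{s-i}'u_{t-i}]$, and $u_{t-i}$ is centered and independent of $(w_s,w_t,u_{s-i})$. So the filter
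\[
S_{T-1}=0,\qquad S_t=(1-\eta L)S_{t-1}+\eta w_tx_t'
\]
satisfies $\|S_t\|^2\le\eta^2mT\lambda\tau^2/(\eta L)=\eta\tau^2/11$. Subtracting it from $Y_t$, with $Y_{T-1}=0$, gives
\[
Y_t-S_t=(Y_{t-1}-S_{t-1})(I-\eta x_tx_t')+\eta L\,S_{t-1}(I-x_tx_t'/L).
\]
Since $S_{t-1}$ has degree at most two, $S_{t-1}(I-x_tx_t'/L)$ is admissible at time $t$. By \eqref{eq:energy} with step size $1/L$, its norm is at most $\|S_{t-1}\|$. Proposition~\ref{pr:stab} now gives
\[
\|Y_t\|\le\Big(1+\eta L\sum_k\theta_k\Big)\tau\sqrt{\eta/11}\le(1+143\kappa)\,\tau\sqrt{\eta/11}\le44\kappa\tau\sqrt\eta .
\]
The theorem follows from $\|\phi_t\|^2\le2\|J_t\|^2+2\|Y_t\|^2+\|Z_t\|^2$.\qed

\subsection{Proof of Theorem \ref{th:main}}
Let $\varepsilon_t^2=\sum_k|\hat G_t(z_k)-G(z_k)|^2$. On the unit circle, $|\hat G_t-G|\le\sqrt T\,|\phi_t|+\delta$. Theorem~\ref{th:sgd} therefore gives $\E\varepsilon_t^2\le\mathcal E_t$.

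By \eqref{eq:G}, the $k$th block of $v_t-\Gamma_t\varrho$ is $q(z_k)\big(\hat G_t(z_k)-G(z_k)\big)$, and $|q(z_k)|\le1+\sqrt n\,|\varrho|$. The vector $\Gamma_t(\hat\varrho_t-\varrho)$ is the orthogonal projection of $v_t-\Gamma_t\varrho$ onto the range of $\Gamma_t$. Thus
\[
\gamma_t|\hat\varrho_t-\varrho|\le(1+\sqrt n\,|\varrho|)\,\varepsilon_t ,
\]
which proves \eqref{eq:main}.

By \eqref{eq:lin}, the operator norm of $\Gamma_t-\Gamma$ is at most $\sqrt n\,\varepsilon_t$. Hence $\gamma\le\gamma_t+\sqrt n\,\varepsilon_t$, and
\[
\gamma\min\{|\hat\varrho_t-\varrho|,R\}\le\gamma_t|\hat\varrho_t-\varrho|+\sqrt n\,R\,\varepsilon_t\le\big(1+\sqrt n\,(|\varrho|+R)\big)\varepsilon_t .
\]
This proves \eqref{eq:clip} once we know that $\gamma>0$. Let $(\tilde a,\tilde C)$ lie in the kernel of $\Gamma$, and put $\tilde q(z)=\sum_i\tilde a_iz^{n-i}$. The matrix polynomial $q\,\tilde CW-\tilde q\,CW$ has degree less than $2n\le K$ and vanishes at every $z_k$, so it is zero. At each root of $q$ some entry of $CW$ is nonzero, so $\tilde q$ vanishes there to at least the same order as $q$. Since $\deg\tilde q<n$, we get $\tilde q=0$, and then $\tilde C=0$.\qed

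\section{Proof of Proposition \ref{pr:ex}}
In all three examples $w_t=0$.

(i) The system and $c$ are fixed, and $\mathcal O(\cdot)$ refers to the norm $\|\cdot\|$, uniformly in time. For small $\eta$, \eqref{eq:energy} gives $\|\phi_s\|\le|\phi_0|$. Two applications of Lemma~\ref{le:poly} give $\|\psi x_sx_s'\|\le L\|\psi\|$ for any row vector $\psi$ admissible at time $s-1$. Hence $\phi_s-\phi_{s-1}=\mathcal O(\eta)$. Taking $\psi=\phi_{s-1}-\phi_{s-T}$, we obtain for $s\ge T$
\[
\phi_s=(1-\eta)\phi_{s-1}+\eta\,\phi_{s-T}(I-x_sx_s')+\mathcal O(\eta^2).
\]
The vector $\phi_{s-T}(I-x_sx_s')$ is $\mathcal O(1)$ and has mean zero given $u_1,\dots,u_{s-T}$. Two such vectors are therefore orthogonal when their indices differ by at least $T$. Unrolling $\lceil c/\eta\rceil$ steps gives $\phi_t=(1-\eta)^t\phi_0+\mathcal O(\sqrt\eta)$, which is the first claim. If $m=1$ and $T=2$, then $\hat G_t(z)=\hat\Theta_t^{(1)}/z$, and \eqref{eq:lin} gives $\hat\varrho_t=(0,\hat\Theta_t^{(1)})$, whereas $\varrho=(0,C)$.

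(ii) Here $\phi_t=\phi_0\prod_{s\le t}(1-u_s^2)$, and $\E(1-u_s^2)^2=2$.

(iii) Condition on the inputs. The vector $x_s'\Phi_{s,t}$ equals $x_s'$ plus a combination of $x_{s+1}',\dots,x_t'$. These vectors therefore have the same span as $x_1',\dots,x_t'$, which is $\mathbb R^4$ when $u_1\ne0$. Thus $\eta\sum_s\zeta_sx_s'\Phi_{s,t}$, and with it $\hat\Theta_t$, is a nondegenerate Gaussian vector. The pair $(\hat G_t(1),\hat G_t(\mathrm i))\in\mathbb R\times\mathbb C$ is an invertible real-linear image of the last three entries of $\hat\Theta_t$, so it has a positive continuous density. Solving \eqref{eq:lin} gives
\[
\hat a_1=\frac{\mathrm i\,\hat G_t(\mathrm i)-\hat G_t(1)}{\hat G_t(1)-\hat G_t(\mathrm i)} .
\]
Near the point $(1,1)$ the numerator is bounded away from zero. Since $|z|^{-2}$ is not integrable near $0\in\mathbb C$, the conditional second moment of $\hat a_1$ is almost surely infinite.\qed

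\end{document}
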